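# Inferences Involving Probabilistic Independence and Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the statement "$X$ is independent of $Y$" together with the statement "$X$ has the same distribution as $Y$." We add four rules to the axioms of Geiger, Paz, and Pearl, and show that the resulting system is *complete* for every finite set of premises. The *membership* problem is PSPACE-complete. We then consider distributions invariant under a permutation group. The system is complete for arbitrary sets of independencies exactly when the stabilizer of every variable has only finite orbits, as is the case for stationary processes. For infinite three-way binary arrays that are exchangeable in each index, no effective system is complete: it is undecidable whether finitely many marginal independencies imply one fixed independency among eight cells.

## 1. Introduction

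What is known about a family of random variables before any measurement is usually of two kinds. Some groups of variables have nothing to do with each other, and some groups are indistinguishable from each other. Random sampling combines the two kinds of knowledge, while stationarity and exchangeability are of the second kind. We wish to know what follows from such assumptions, and whether the consequences can be found mechanically.

To make the question precise, we use two types of *statements*. An *independency* $(X,Y)$, where $X$ and $Y$ are disjoint finite sets of variables, asserts that $X$ and $Y$ are independent. An *identity* $X\approx Y$ asserts that two lists of equal length have the same joint distribution. Neither list may repeat a variable, but the two may overlap, as in $xy\approx yx$. Given a set $\Sigma$ of statements, we ask which statements hold in all distributions that satisfy $\Sigma$.

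For independencies alone, Geiger, Paz, and Pearl (1991) proved the following axioms complete and gave a polynomial membership algorithm:

$$
\begin{array}{lll}
\text{Trivial independence} & (X,\varnothing) & (1.a)\\
\text{Symmetry} & (X,Y)\to(Y,X) & (1.b)\\
\text{Decomposition} & (X,YZ)\to(X,Y) & (1.c)\\
\text{Mixing} & (X,Y)\ \&\ (XY,Z)\to(X,YZ) & (1.d)
\end{array}
$$

We add the rules below. Here $X_\pi$ is the list obtained by reading $X$ along a nonempty sequence $\pi$ of distinct positions, and a primed list has the length of the unprimed one.

$$
\begin{array}{lll}
\text{Equivalence} & \approx\text{ is reflexive, symmetric, and transitive} & (2.a)\\
\text{Projection} & X\approx Y\to X_\pi\approx Y_\pi & (2.b)\\
\text{Transfer} & XY\approx X'Y'\ \&\ (X,Y)\to(X',Y') & (2.c)\\
\text{Product} & X\approx X'\ \&\ Y\approx Y'\ \&\ (X,Y)\ \&\ (X',Y')\to XY\approx X'Y' & (2.d)
\end{array}
$$

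For example, $(x,yz)$ and $xyz\approx yzx$ yield $(y,zx)$ by transfer, so the three variables are mutually independent.

Our answer has three parts. First, axioms (1) and (2) are complete for finite sets of premises (Section 2), and they lead to a membership algorithm (Section 3). Second, we determine the symmetry groups, acting on countably many variables, for which the axioms remain complete (Section 4). Third, we show that where they fail there may be no remedy. For exchangeable three-way binary arrays, the valid inferences among marginal independencies are not recursively enumerable (Section 5). The conclusion can be fixed to say that the array is quasirandom. For two-way arrays, whether that conclusion follows is decided by a simple test.

Identities alone were axiomatized by Hannula and Virtema (2022). Hirvonen (2023) asked for an axiomatization of identities together with independence, and treated identities between single variables in (Hirvonen, 2024). Theorem 4 answers her question for lists of any length, under the conventions above. Rules (2.c) and (2.d) have counterparts for inclusion dependencies and independence in databases (Hannula *et al.*, 2017). Undecidability is known for *conditional* independence (Li, 2022; Kühne and Yashfe, 2022) and for numerical inequalities among subgraph densities (Hatami and Norine, 2011). The statements of Section 5 involve neither conditioning nor numbers. The notion of quasirandomness used there comes from (Chung *et al.*, 1989; Conlon *et al.*, 2012).

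## 2. Axiomatic Characterization

Variables are real-valued and are drawn from a finite or countable set $\mathbf U$. A *list* is a nonempty finite sequence of distinct variables; inside an independency it stands for its set of entries. Juxtaposition denotes union or concatenation. The *size* of $(X,Y)$ is $|XY|$, and the size of $X\approx Y$ is the length of $X$.

**Definition.** We write $\Sigma\models\sigma$ if $\sigma$ holds in every distribution that satisfies $\Sigma$. We write $\Sigma\vdash\sigma$ if $\sigma$ is obtained from $\Sigma$ by finitely many applications of (1) and (2).

**Proposition 1.** *If $\Sigma\vdash\sigma$, then $\Sigma\models\sigma$.*

*Proof.* Axioms (1) are sound (Geiger *et al.*, 1991), and (2.a) is immediate. Rules (2.b) and (2.c) hold because a joint distribution determines its marginals and its independencies. Rule (2.d) holds because a product distribution is determined by its factors. ∎

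**Definition.** Given $\Sigma$, let $\sim$ be the least equivalence relation on lists such that $X_\pi\sim Y_\pi$ for every identity $X\approx Y$ in $\Sigma$ and every $\pi$. The set $\Sigma$ is *bounded* if, for each class $C$ of $\sim$, there is a number $D$ such that no variable occurs in more than $D$ lists of $C$.

Clearly $X\sim Y$ implies $\Sigma\vdash X\approx Y$. A finite $\Sigma$ is bounded, since its classes are finite.

**Definition.** An independency $(X,Y)$ *cuts* a list $Z$ if $Z$ lies in $XY$ and meets both $X$ and $Y$. A class, and each list in it, is *intact* if no independency in $\Sigma$ cuts a member of the class.

Geiger *et al.* refute an independency by imposing a parity constraint on one set of variables. We must impose it on all members of a class at once, and in such a way that no variable reveals which constraints it takes part in.

Let $C$ be a class of lists of length $k$, with bound $D$. Give each variable $kD$ *slots*, of which $D$ carry the *label* $j$ for each $j=1,\dots,k$. For each $Z=z_1\cdots z_k$ in $C$ and each $j$, reserve a slot of label $j$ at $z_j$, never reserving a slot twice. Fill the $k$ slots reserved for $Z$ with signs $\pm1$, uniformly subject to their product being $1$. Fill each unreserved slot with a fair sign. Finally, let each variable select one of its slots uniformly and take as its value the label and sign of that slot. All these random choices are independent. Call the resulting distribution $P_C$; each variable has $2k$ possible values.

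**Lemma 2.** (a) *$P_C$ satisfies an independency iff that independency cuts no member of $C$.*

(b) *$P_C$ satisfies $X\approx Y$ iff, for every $\pi$, $X_\pi\in C\Leftrightarrow Y_\pi\in C$.*

*Proof.* Let $\phi_j$ map a value to its sign if its label is $j$, and to $0$ otherwise. Fix a list $X$ of length $n$. Call $Z\in C$ *active* if it lies in $X$ and each of its variables selects the slot reserved for $Z$. Active lists are pairwise disjoint. Given the selected slots, the signs of $X$ have probability

$$2^{-n}\prod_{Z\text{ active}}\bigl(1+\text{the product of the signs in }Z\bigr).$$

Given only the labels, the members of a disjoint family $\mathcal M$ are all active with probability $D^{-k|\mathcal M|}$ if the labels match their positions, and with probability $0$ otherwise. Expanding the product therefore gives

$$P_C(X)=(2k)^{-n}\sum_{\mathcal M}\ \prod_{Z\in\mathcal M}\Bigl(D^{-k}\prod_{j=1}^k\phi_j(z_j)\Bigr),\tag{3}$$

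where $\mathcal M$ ranges over the families of pairwise disjoint members of $C$ lying in $X$. This expression depends on $X$ only through $\{\pi: X_\pi\in C\}$. It also factors over any division of $X$ that cuts no member of $C$. This proves both "if" parts.

For any list $Z$ of length $k$, the mean of $\prod_j\phi_j(z_j)$ is $(kD)^{-k}$ if $Z\in C$, and is $0$ otherwise. Every proper nonempty subproduct has mean $0$. This proves both "only if" parts. ∎

In particular, $P_C$ satisfies $\Sigma$ whenever $C$ is intact. The next lemma deals with the other classes.

**Lemma 3.** *If the list $Z$ is not intact, its positions can be divided into nonempty sequences $\alpha,\beta$ such that $\Sigma\vdash(Z_\alpha,Z_\beta)$. Define the* parts *of a statement $\sigma$ as follows.*

(a) *If $\sigma=(X,Y)$ and $Z$ lists $XY$, the parts are $(X\cap Z_\alpha,Y\cap Z_\alpha)$ and $(X\cap Z_\beta,Y\cap Z_\beta)$.*

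(b) *If $\sigma$ is $Z\approx Y$, the parts are $(Y_\alpha,Y_\beta)$, $Z_\alpha\approx Y_\alpha$, and $Z_\beta\approx Y_\beta$.*

*Then $\sigma$ is derivable from $\Sigma$ and the parts, and each part is derivable from $\Sigma$ and $\sigma$.*

*Proof.* Some $Z'\sim Z$ is cut by a premise. Symmetry and decomposition give a statement $(Z'_\alpha,Z'_\beta)$, and projection and transfer give $(Z_\alpha,Z_\beta)$.

Case (a) is essentially Lemma 7 of Geiger *et al.* (1991). Write the parts as $(X',Y')$ and $(X'',Y'')$; they follow from $\sigma$ by symmetry and decomposition. Conversely, we have $(X'Y',X''Y'')$. Mixing it with each part gives $(X',X''Y)$ and $(X'',X'Y)$. The latter yields $(Y,X'')$, and mixing this with $(YX'',X')$ yields $(Y,X)$.

In case (b), the parts follow from $\sigma$ by projection and transfer, and $\sigma$ follows from the parts by product and projection. ∎

**Theorem 4 (Completeness).** *Let $\Sigma$ be bounded; for example, let it be finite. The following are equivalent:*

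(i) $\Sigma\vdash\sigma$;

(ii) $\Sigma\models\sigma$;

(iii) *$P_C$ satisfies $\sigma$ for every intact class $C$.*

*Proof.* Proposition 1 and Lemma 2 give (i) ⇒ (ii) ⇒ (iii). We prove (iii) ⇒ (i) by induction on size, first for all independencies and then for identities. By Lemma 3 and soundness, the parts of a statement inherit (iii).

*Case 1.* $\sigma=(X,Y)$. If a side is empty, use (1.a) and (1.b). Otherwise $\sigma$ cuts any list $Z$ that enumerates $XY$. By (iii) and Lemma 2(a), $Z$ is not intact. The parts of $\sigma$ are smaller independencies, hence derivable, and so is $\sigma$.

*Case 2.* $\sigma$ is $Z\approx Y$. If $Z$ is intact, then (iii) and Lemma 2(b) give $Y\sim Z$, and $\sigma$ is derivable. Otherwise the parts of $\sigma$ are an independency and two smaller identities. All three are derivable, and so is $\sigma$. ∎

**Corollary 5 (Armstrong models).** *For every bounded $\Sigma$, some distribution satisfies exactly the statements derivable from $\Sigma$. If $\mathbf U$ is finite, it can be taken finite-valued.*

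*Proof.* Sample the countably many $P_C$, for $C$ intact, independently. Let each variable record its values in all the samples, using one fixed Borel coding by real numbers. A statement holds in the resulting distribution iff it holds in every factor. ∎

## 3. The Membership Algorithm

In this section $\Sigma$ is finite, $n$ is the number of variables in the input, and $k$ is the size of $\sigma$. Two lists are *adjacent* if they are $X_\pi$ and $Y_\pi$ for an identity $X\approx Y$ in $\Sigma$. The classes of $\sim$ are the connected components of this graph.

**Procedure** Member$(\sigma)$:

1. If $\sigma$ is an independency with an empty side, return True.
2. Let $Z$ list the variables of $\sigma$ if $\sigma$ is an independency, and let $Z$ be its left side otherwise. Search the class of $Z$.
3. If $\sigma$ is an identity whose right side is in the class, return True.
4. If the class is intact, return False.
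5. Use any member of the class that is cut by a premise to form the parts of $\sigma$. Return the conjunction of Member over the parts.

When $\Sigma$ has no identities, each class is a single list, and on independencies the procedure reduces to that of Geiger *et al.*

**Theorem 6.** *Member$(\sigma)$ returns True iff $\Sigma\models\sigma$. It can be run in time $n^k$ times a polynomial in the input length. With $k$ unrestricted, the membership problem is PSPACE-complete.*

*Proof.* Steps 1 and 3 accept derivable statements. In Step 4, the distribution built from the class of $Z$ satisfies $\Sigma$ and violates $\sigma$. Step 5 is justified by Lemma 3.

Step 5 divides the positions into two nonempty sets. Hence an independency causes $O(k)$ calls and an identity causes $O(k^2)$. Each search concerns at most $n^k$ lists, each with at most $2|\Sigma|$ neighbors, which gives the time bound. By Savitch's theorem, each search can instead be done in polynomial space.

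For hardness we adapt the reduction of Casanova *et al.* (1984). Take a deterministic polynomial-space machine with a unique accepting configuration, which has no successor. Write configurations as words of a fixed length containing one state symbol, so that each move rewrites three adjacent symbols, including the state symbol. Introduce a variable $u_{i,a}$ for each position $i$ and symbol $a$. A configuration is then a list. For each rule $abc\to a'b'c'$ and each position $i$, include the premise

$$u_{i,a}\,u_{i+1,b}\,u_{i+2,c}\,T_i\ \approx\ u_{i,a'}\,u_{i+1,b'}\,u_{i+2,c'}\,T_i ,$$

where $T_i$ lists all variables of the other positions.

The lists adjacent to a configuration are its successor and its predecessors. By determinism, adjacent configurations either both lead to acceptance or both do not. Thus the initial and accepting configurations lie in one class iff the machine accepts. Every class is intact, so this happens iff the identity between the two configurations is implied. ∎

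## 4. Extension to Invariant Distributions

Let $G$ be a group of permutations of $\mathbf U$. A distribution is $G$-invariant iff it satisfies the set $\Sigma_G$ of all identities $X\approx gX$, $g\in G$. Write $G_u$ for the stabilizer of $u$, and $G_{uv}$ for $G_u\cap G_v$.

**Theorem 7 (Characterization of the groups).**

(a) *Suppose every $G_u$ has only finite orbits. If $\Sigma$ consists of any set of independencies and finitely many identities, then $\Sigma\cup\Sigma_G\models\sigma$ iff $\Sigma\cup\Sigma_G\vdash\sigma$.*

(b) *Suppose some $G_u$ has an infinite orbit. Then there are an infinite set $\Sigma$ of independencies and an independency $\sigma$ of size three such that $\Sigma\cup\Sigma_G\models\sigma$ but $\Sigma\cup\Sigma_G\not\vdash\sigma$.*

*Proof.* (a) By Theorem 4, it suffices to show that $\Sigma\cup\Sigma_G$ is bounded. Each class is a union of $G$-orbits of lists. If there is more than one orbit in a class, each contains a projection of a side of an identity in $\Sigma$. So there are finitely many. In the orbit of $Z$, the number of lists having a given variable at position $j$ is either $0$ or $|G_{z_j}Z|$. This number is finite and does not depend on the variable.

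(b) We first find a list $S=KQ$ of length three, with $K$ and $Q$ nonempty, and images $Q_1,Q_2,\dots$ of $Q$ under elements of $G$ fixing $K$ pointwise. We require that the $Q_i$ be pairwise disjoint and that no union $Q_iQ_j$ contain an image of $S$.

*Case 1.* Some $G_{uv}$, $u\ne v$, has an infinite orbit. Take $K=uv$, and let $Q$ and the $Q_i$ be single variables from that orbit.

*Case 2.* All $G_{uv}$, $u\ne v$, have only finite orbits. Choose $v$ in an infinite orbit of some $G_u$, and any third variable $w$. Put $K=u$ and $Q=vw$. The list $Q$ has infinitely many images under $G_u$. Each variable lies in only finitely many of them, because $G_{uv}$ and $G_{uw}$ have finite orbits. So infinitely many of these images are pairwise disjoint.

Again by the hypothesis of this case, only a finite number $B$ of images of $S$ contain both $v$ and $w$. The same count holds for each $Q_i$. Draw an arrow from $i$ to $j$ if an image of $S$ contains $Q_i$ and a variable of $Q_j$. Out-degrees are at most $B$, so the underlying graph has no infinite clique. By Ramsey's theorem it has an infinite set with no arrows, as required.

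Now let $\Sigma$ consist of all independencies that cut no image of $S$, and let $\sigma=(K,Q)$. For any finite subset of $\Sigma\cup\Sigma_G$, the class of $S$ consists of images of $S$ and is intact. By Lemma 2, that subset does not imply $\sigma$. Derivations are finite, so $\sigma$ is not derivable.

On the other hand, take an invariant distribution satisfying $\Sigma$, and bounded measurable functions $f(K)$ and $h(Q)$ with $E\,h(Q)=0$. Since $(Q_i,Q_j)\in\Sigma$ for $i\ne j$, the variables $h(Q_i)$ are orthogonal. By invariance they have equal norms, and $E\,f(K)h(Q_i)=E\,f(K)h(Q)$ for all $i$. Bessel's inequality forces this common value to be $0$. Hence $\sigma$ holds. ∎

*Remark.* Part (a) covers stationary vector-valued processes and stationary fields on any countable group, since the stabilizers are then trivial. Every underivable statement fails in some finite-valued stationary model of the premises.

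## 5. Exchangeable Arrays

An infinite array of $\pm1$-valued *cells* $x_{ijl}$ is *exchangeable* if its distribution is invariant under separate permutations of the rows $i$, the columns $j$, and the layers $l$. We write $\Sigma\models_E\sigma$ for implication over these arrays. From now on all statements are independencies. Theorem 7 shows that our axioms are incomplete here. We prove that every sound effective system is.

We use the representation theorem of Aldous and Hoover (Kallenberg, 2005, Chapter 7). Every exchangeable array has the distribution of

$$x_{ijl}=F(\theta,\xi_i,\eta_j,\zeta_l,\delta_{ij},\delta'_{il},\delta''_{jl},\delta'''_{ijl})$$

for a measurable $F$ and independent arguments uniform on $[0,1]$. Let $\mu$ be the mean of a cell, and let $A(\theta,\xi,\eta,\zeta)$ be the conditional mean of $x-\mu$ given the first four arguments. A set $H$ of cells is *linear* if no two of its cells agree in more than one index. For a finite linear $H$,

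$$E\Bigl[\prod_{x\in H}(x-\mu)\Bigm|\theta,\xi,\eta,\zeta\Bigr]=\prod_{x_{ijl}\in H}A(\theta,\xi_i,\eta_j,\zeta_l).\tag{4}$$

The same holds for two-way arrays, with the layers omitted.

**Definition.** An exchangeable array is *quasirandom* if the cells of every linear set are mutually independent.

For two-way arrays this means that all cells are independent. For three-way arrays it corresponds to weak quasirandomness, and the configuration of Conlon *et al.* (2012) expresses it by one statement. For each binary string $e_1e_2e_3$, take the cell in row $e_2e_3$, column $e_1e_3$, and layer $e_1e_2$. Let $\sigma_0$ say that one of these eight cells is independent of the other seven.

**Proposition 8.** *For an exchangeable three-way array, the following are equivalent: it is quasirandom; it satisfies $\sigma_0$; $A=0$ almost everywhere.*

*Proof.* If $A=0$, the array is quasirandom by (4). The eight cells form a linear set, so quasirandomness implies $\sigma_0$. For fixed $\theta$, let $A_\zeta$ be the operator on $L^2[0,1]$ with kernel $A(\theta,\cdot,\cdot,\zeta)$, and put $K=\int A_\zeta\otimes A_\zeta\,d\zeta$. By (4), the centered product of the eight cells has mean $E\operatorname{tr}(KK^*KK^*)$. Under $\sigma_0$ this is zero, so $K=0$ for almost every $\theta$. Since $\langle f\otimes f,K(g\otimes g)\rangle=\int\langle f,A_\zeta g\rangle^2d\zeta$, we get $A=0$. ∎

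For comparison we first settle two dimensions, where the argument is essentially that of Chung *et al.* (1989). We view cells as edges between rows and columns.

**Proposition 9.** *A set $\Sigma$ forces an exchangeable two-way array to be quasirandom iff some premise cuts a pair of cells in one row, some premise cuts a pair in one column, and some premise cuts a cycle.*

*Proof.* Let $\alpha_i,\beta_j$ be independent fair signs. If the first, second, or third condition fails, then $\Sigma$ is satisfied by $x_{ij}=\alpha_i$, by $x_{ij}=\beta_j$, or by $x_{ij}=\alpha_i\beta_j$, respectively. For the last array, note that a product of cells has mean $1$ if the cells form an edge-disjoint union of cycles, and mean $0$ otherwise.

Conversely, the first two conditions give $\int A\,d\eta=\int A\,d\xi=0$. Hence the centered product over a proper nonempty part of a cycle has mean zero. A cut cycle of length $2q$ then gives $E\operatorname{tr}(AA^*)^q=0$, so $A=0$. ∎

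**Theorem 10 (Undecidability).** *For three-way arrays, the collection of finite sets $\Sigma$ of independencies with $\Sigma\models_E\sigma_0$ is not recursively enumerable.*

The idea is that each layer acts as an operator, and that independencies can force these operators to obey the relations of a group. We need two lemmas.

A *cyclic word* is a word

$$w=a_{l_1}a_{l_2}^{-1}\cdots a_{l_{L-1}}a_{l_L}^{-1},\qquad L\ge4,$$

in the letters $a_0,a_1,a_2$, in which cyclically consecutive subscripts differ. For three Hilbert–Schmidt operators on real $L^2[0,1]$, we define $\operatorname{tr}w$ by substituting them for the letters and reading inverses as adjoints. A triple of orthogonal matrices *satisfies* a set of words if each word evaluates to $I$.

**Lemma 11.** *Let $W$ be a set of cyclic words, one of which has length divisible by four. Let $\omega$ be a cyclic word that equals $I$ on every triple of orthogonal matrices satisfying $W$. Let $\mathcal A$ be a set of Hilbert–Schmidt operators containing a nonzero operator. If $\operatorname{tr}w$ is constant on $\mathcal A^3$ for each $w\in W$, then $\operatorname{tr}\omega>0$ on $\mathcal A^3$.*

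*Proof.* Let $w\in W$ have length $L=4q$ and constant trace $\gamma$. Substituting one operator for all letters shows that $\gamma=\|B\|_L^L$ for every $B\in\mathcal A$, where $\|\cdot\|_L$ is the Schatten norm. Thus $\gamma>0$.

Take any substitution and any two consecutive factors $M,M'$ of $w$. Put $P=M^*M$ and $Q=M'M'^*$. Hölder's inequality gives $\gamma\le\|MM'\|_{2q}\,\gamma^{(L-2)/L}$, and therefore

$$\gamma\le\|MM'\|_{2q}^{2q}=\operatorname{tr}(PQ)^q\le\operatorname{tr}(P^qQ^q).$$

The last step is the trace inequality of Lieb and Thirring (1976) for positive operators. Since $\operatorname{tr}P^{2q}=\operatorname{tr}Q^{2q}=\gamma$, we obtain $\operatorname{tr}(P^q-Q^q)^2\le0$, so $P=Q$. Consecutive letters differ and can be assigned freely. Hence $B^*B$ and $BB^*$ do not depend on $B\in\mathcal A$.

For each nonzero singular value $\lambda$, identify the $\lambda^2$-eigenspaces of these two operators with $\mathbb R^{d_\lambda}$. Each $B$ acts between them as $\lambda$ times an orthogonal matrix $U_\lambda(B)$. For a cyclic word $w$ of any length $L$,

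$$\operatorname{tr}w=\sum_\lambda\lambda^L\operatorname{tr}w(U_\lambda).\tag{5}$$

If $w\in W$, this equals its value on three equal operators, which is $\sum\lambda^Ld_\lambda$. So $w(U_\lambda)=I$ for every $\lambda$. It follows that $\omega(U_\lambda)=I$ for every $\lambda$, and (5) gives $\operatorname{tr}\omega>0$. ∎

For a finite set $R$ of group words and a word $w_0$, write $R\Rightarrow w_0$ if every assignment in a finite group that makes all of $R$ trivial also makes $w_0$ trivial. This relation is undecidable (Slobodskoi, 1981). Its complement is recursively enumerable, so the relation itself is not.

Put $b_1=a_1a_0^{-1}$, $b_2=a_2a_0^{-1}$, and $[x,y]=xyx^{-1}y^{-1}$. The next proof adapts the wreath product embedding of Neumann and Neumann (1959). The use of a word that evaluates to $-I$ is familiar from Slofstra (2019).

**Lemma 12.** *From $R$ and $w_0$ one can compute a word $\omega$ and a finite set $W$ containing $\omega^2$, all in the commutator subgroup of $\langle b_1,b_2\rangle$, with the following properties.*

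(a) *If $R\Rightarrow w_0$, then $\omega=I$ on every triple of orthogonal matrices satisfying $W$.*

(b) *Otherwise there are orthogonal matrices $V_1,\dots,V_6$ such that every triple $(V_e,V_{e'},V_{e''})$ satisfies $W$. On this triple $\omega=-I$ if $e,e',e''$ are distinct, and $\omega=I$ if they are not.*

*Proof.* Let $g_1,\dots,g_{m-2}$ be the generators in $R$ and $w_0$. Add two more, and put $J=[g_m,[w_0,g_{m-1}]]$. Let $N=10^{3m+1}$, and define

$$c=[b_1,b_2],\qquad c_p=b_1^{-p}\,c\,b_1^{p},\qquad h_j=[[c_p,c_{p'}],c_{p''}],$$

where in $h_j$ we take $(p,p',p'')=(10^{3j-2},10^{3j-1},10^{3j})$. Write $r(h)$ for the result of replacing each $g_j$ by $h_j$ in a word $r$. Set

$$\omega=\prod_{p=0}^{N-1}b_1^{-p}J(h)\,b_1^{p},\qquad W=\{r(h):r\in R\}\cup\{\omega^2\}.$$

(a) Finitely generated matrix groups are residually finite (Mal'cev, 1940). So if the matrices $h_j$ satisfy $R$, then $w_0(h)=I$. Consequently $J(h)=I$ and $\omega=I$.

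(b) We proceed in three steps.

*Step 1.* Take a finite group $\Gamma$ and an assignment satisfying $R$ with $w_0\ne1$. Let $\Gamma$ act on $(\mathbb R^2)^{\otimes\Gamma}$ by permuting the factors through left translation. Let $g_{m-1}$ and $g_m$ act on the factor indexed by $1$ as $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$. Then $[w_0,g_{m-1}]$ applies the first matrix to the two factors $1$ and $w_0$. It anticommutes with $g_m$, so $J=-I$.

Now replace each matrix $g$ by $g\oplus g\oplus g\oplus g$. Every orthogonal matrix is orthogonally conjugate to its inverse. Hence, for suitable orthogonal $y$ and $z$,

$$[g\oplus I\oplus I\oplus I,\,y]=g\oplus g\oplus I\oplus I,\qquad [g\oplus g\oplus I\oplus I,\,z]=g\oplus g\oplus g\oplus g .$$

We thus have orthogonal matrices $g_j$ that satisfy $R$ and $J=-I$, each of the form $[[x,y],z]$ with $x,y,z$ orthogonal.

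*Step 2.* We construct orthogonal matrices $v_0,v_1,v_2$ such that the substitution $(a_0,a_1,a_2)=(v_0,v_1,v_2)$ gives $h_j=\operatorname{diag}(g_j,I,\dots,I)$, while each of the other 26 substitutions gives $h_j=I$ for all $j$.

Index diagonal blocks by $\mathbb Z_N$. Let $t$ be the cyclic shift such that, for block diagonal $f$, the block of $t^{-1}ft$ at $x$ is $f(x+1)$. Let $\Phi=\{10^0,10^1,\dots,10^{3m}\}$. Choose orthogonal blocks $\kappa(x)$ as follows:

- $\kappa(x)=I$ for $x\notin\Phi$;
- $[[\kappa(p),\kappa(p')],\kappa(p'')]=g_j$ for the three positions used in $h_j$;
- $\kappa(1)$ is chosen so that $\kappa(1)\kappa(2)\cdots\kappa(N)=I$.

Put $f(x)=(\kappa(1)\cdots\kappa(x))^{-1}$, and let $v_0=I$, $v_1=t$, $v_2=ft^3$. Under the substitution $a_i=v_i$ we have $b_1=t$ and $c=tft^{-1}f^{-1}=\kappa$. So the block of $h_j$ at $0$ is $g_j$. We show that no other block of $h_j$, under any substitution, differs from $I$.

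If two letters receive the same $v_i$, then $b_1=I$, $b_2=I$, or $b_1=b_2$. In each case $c=I$ and $h_j=I$.

Otherwise the substitution is a permutation. Exchanging $a_1$ and $a_2$ turns $c$ into $c^{-1}$, and exchanging $a_0$ and $a_1$ turns it into $b_1^{-1}c^{-1}b_1$. So $c$ is block diagonal, with its nontrivial blocks in a translate $\Phi+\tau$. Also, $b_1$ is a block diagonal matrix times $t^s$, where $s\in\{\pm1,\pm2,\pm3\}$. The value $s=1$ occurs only for the substitution $a_i=v_i$, for which we take $\tau=0$.

Suppose the block of $h_j$ at $x$ is not $I$, and put $y=x-\tau$. The blocks of $c_p,c_{p'},c_{p''}$ at $x$ are then all nontrivial, so

$$y+sp,\quad y+sp',\quad y+sp''\ \in\ \Phi\pmod N .$$

Thus $s(p-p')$ is congruent to a difference of two members of $\Phi$. It equals that difference, because $N>4\cdot10^{3m}$. The last nonzero digit of a difference of distinct powers of ten is $9$, which excludes $|s|=2$ and $|s|=3$. Such a difference also determines its two terms. If $s=-1$, this gives $y\equiv p+p'$, and likewise $y\equiv p+p''$, which is impossible. So $s=1$ and $x=y=0$, as claimed.

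It follows that all 27 substitutions satisfy $W$. Moreover, $\omega=-I$ for the substitution $a_i=v_i$, and $\omega=I$ for the others.

*Step 3.* For each ordered pair $(i,j)$ of distinct elements of $\{1,\dots,6\}$, let $\pi_{ij}$ send $i$ to $0$, $j$ to $1$, and the other four elements to $2$. Put

$$V_e=\bigotimes_{i\ne j}v_{\pi_{ij}(e)}.$$

Words are evaluated factor by factor. The triple $(e,e',e'')$ is sent to $(0,1,2)$ by exactly one $\pi_{ij}$ if its entries are distinct, and by none otherwise. This proves (b). ∎

*Proof of Theorem 10.* Given $R$ and $w_0$, we compute a finite $\Sigma$ such that $\Sigma\models_E\sigma_0$ iff $R\Rightarrow w_0$.

Take $W$ and $\omega$ from Lemma 12. If $\omega$ is trivial in the free group, case (b) cannot occur, and we output $\{\sigma_0\}$. Otherwise discard the trivial members of $W$. Cyclically reduce the remaining words and $\omega$ in the letters $a_i$, and rotate each to start with a positive letter. This replaces each word by a conjugate. The signs still alternate and each letter has exponent sum zero, so the results are cyclic words. The length of $\omega^2$ is divisible by four.

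For a cyclic word $w$ of length $L$, let $H_w$ consist of the cells

$$x_{i,\,i,\,l_{2i-1}}\quad\text{and}\quad x_{i+1,\,i,\,l_{2i}}\qquad(i=1,\dots,L/2),$$

with row $L/2+1$ read as row $1$. These cells form a cycle through the rows and columns, and $H_w$ is linear because consecutive subscripts differ. By (4),

$$E\Bigl[\prod_{x\in H_w}(x-\mu)\Bigm|\theta,\zeta_0,\zeta_1,\zeta_2\Bigr]=\operatorname{tr}w(A_{\zeta_0},A_{\zeta_1},A_{\zeta_2}).\tag{6}$$

Let $H'_w$ be a copy of $H_w$ on new rows and columns but in the same layers. Let $x^*$ be one cell of $H_\omega$. Define

$$\Sigma=\{(H_w,H'_w):w\in W\}\ \cup\ \{(x^*,\,H_\omega\setminus\{x^*\})\}.$$

*Case 1.* $R\Rightarrow w_0$. Consider an exchangeable array satisfying $\Sigma$. Given $\theta,\zeta_0,\zeta_1,\zeta_2$, the sets $H_w$ and $H'_w$ are independent and identically distributed. So the covariance of their centered products is the variance of (6). For $w\in W$ this covariance vanishes, and (6) is almost surely constant.

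Let $\mathcal A_\theta$ be the support of the distribution of $A_\zeta$ in the separable space of Hilbert–Schmidt operators. Traces of words are continuous there. Hence, for almost every $\theta$, each $\operatorname{tr}w$ with $w\in W$ is constant on $\mathcal A_\theta^3$. By Lemmas 11 and 12(a), either $\mathcal A_\theta=\{0\}$ or $\operatorname{tr}\omega>0$ on $\mathcal A_\theta^3$. The last premise and (6) give $E\operatorname{tr}\omega=0$. Therefore $A=0$ almost everywhere, and $\sigma_0$ holds by Proposition 8.

*Case 2.* $R\not\Rightarrow w_0$. Take the matrices $V_1,\dots,V_6$ of Lemma 12(b), say of order $d$. Three independent draws from $\{1,\dots,6\}$ are distinct with probability $5/9$ under the uniform distribution, and with probability $0$ under a point mass. By continuity, the probability is exactly $1/2$ under some distribution $\nu$.

Independently give each layer a type $e_l$ drawn from $\nu$, each row a fair sign $\alpha_i$ and a uniform index $\rho_i\in\{1,\dots,d\}$, and each column a fair sign $\beta_j$ and a uniform index $\rho'_j$. Given these, let the cells be independent, with $x_{ijl}$ having mean

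$$\alpha_i\beta_j\,V_{e_l}(\rho_i,\rho'_j)\in[-1,1].$$

This array is exchangeable, with $\mu=0$ and $A\ne0$. So it violates $\sigma_0$.

It remains to check $\Sigma$. Condition on the types of the layers. A proper nonempty subset of $H_w$ uses some row or column exactly once, so its product has mean zero. The product over all of $H_w$ has mean $d^{-L}\operatorname{tr}w(V_{e_0},V_{e_1},V_{e_2})$.

For $w\in W$ this mean is $d^{1-L}$, whatever the types. So the conditional distribution of $H_w$ does not depend on the types. Since $H_w$ and $H'_w$ are conditionally independent, $(H_w,H'_w)$ holds.

For $\omega$ the mean is $-d^{1-L}$ or $d^{1-L}$, each with probability $1/2$. Hence every nonempty product of cells of $H_\omega$ has unconditional mean zero. These cells are mutually independent, and the last premise holds. ∎

*Remarks.* 1. Any sound and complete system of effectively given rules would enumerate the valid inferences. By Theorem 10, there is no such system for exchangeable three-way arrays.

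2. The difficulty arises only for infinite arrays. For an exchangeable array of any given finite size, Theorem 4 applies and axioms (1) and (2) are complete.

3. Proposition 9 concerns quasirandomness only. We leave open the membership problem for two-way arrays with an arbitrary conclusion.
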